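# How Many Sampled Models Does Safe Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based safe reinforcement learning accepts a policy if it meets a cost budget, tightened by $\tau$, under each of $M$ sampled dynamics models. Existing guarantees take $M$ so large that one sample lands within $O(\tau)$ of the true dynamics. We determine how many models such a test needs, for general kernels, in terms of the maximum information gain $\gamma_N$. With samples from the Gaussian process prior, $\log M$ per state coordinate is the Legendre transform $\sup_N(\gamma_N-\Theta(\tau)N)$. With samples from a suitably *narrowed* prior it is $\gamma_{\Theta(1/\tau)}$, and no rule that picks bounded perturbations of the prior mean does better. Both answers have matching upper and lower bounds, up to an additive $O(\log(1/\tau))$. For Matérn-$\nu$ kernels in dimension $p$, the best known bound on $\log M$ falls from order $\tau^{-p/\nu}$ to the optimal order $\tau^{-p/(2\nu+p)}$. The resulting algorithm is safe at every episode and stops with a near-optimal policy.

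## 1 Introduction

An agent that learns on a physical system has to respect its constraints before it knows the dynamics. In principle it can check each policy against every plausible model, but this worst-case problem is hard to solve. The algorithm SBSRL of Vignola et al. (2026) replaces it with a finite test. It draws $M$ functions from a Gaussian process (GP), truncates them to a confidence band, and requires a tightened constraint to hold under each.

The cost of planning grows with $M$. The existing analysis waits for one sample to be uniformly close to the truth, and then bounds the error in the cost by a multiple of that distance. This gives a very large $M$, although far fewer samples work in experiments. To our knowledge, the number that safety itself requires has not been studied.

We show that no sample needs to be that close. It is enough for some of the samples to *surround* the truth. If their errors have size $\zeta$ and cancel on average, then for every policy one of them underestimates the cost by at most $O(\zeta^2)$. The probability of drawing such samples is governed by an experimental design problem, which is how the information gain enters.

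**Our contribution.**

- We determine the number of prior samples needed for safety. The lower bound applies to SBSRL as published, even when the prior mean equals the true dynamics.
- We determine the number needed under the best rule for choosing models. Independent sampling from a prior with reduced variance attains it.
- We give a variant of SBSRL that uses this optimal number. It keeps safety during learning, the bound on the number of episodes, and near-optimality.

## 2 Related Work

**Safety in CMDPs.** Constrained Markov decision processes (CMDPs) bound an expected cumulative cost (Altman, 1999). For continuous unknown dynamics, As et al. (2025) obtain safety during learning from a worst case over models, and Wendl et al. (2026) from uncertainty penalties. We take the setting, the exploration constraint and the outline of the optimality proof from Vignola et al. (2026).

**Sampling-based algorithms.** The closest result is the bound of Prajapat et al. (2025) on the number of GP samples needed for one to be near a fixed function. SBSRL uses this bound. Neither paper proves a lower bound. Ensemble size has also been studied for linear bandits, where the goal is low regret and the value is linear in the model (Janz, Akhavan and Szepesvári, 2026). Guo et al. (2026) note that averaging over perturbed parametric simulators changes the return only through curvature. Our Lemma 2 is a one-sided bound of this kind that is uniform over policies.

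**Small balls, designs and convex hulls.** Kuelbs and Li (1993) relate Gaussian small-ball probabilities to metric entropy. Janz, Akhavan and Tsybakov (2026) give sharp information gain rates for standard kernels. Our design lemma uses the exchange idea behind the theorem of Kiefer and Wolfowitz (1960). Averaging random points to approach a convex hull is Maurey's method (Pisier, 1981). A similar square-root gain appears in the approximation of convex bodies by polytopes (Dudley, 1974).

## 3 Problem Setting

### 3.1 Constrained Markov Decision Processes

Let $\mathcal Z=\mathbb R^{d_x}\times\mathcal A$ with $\mathcal A\subseteq\mathbb R^{d_a}$. An episode starts at $x_0\sim\rho_0$ and follows
$$x_{t+1}=f^\star(z_t)+w_t,\qquad z_t=(x_t,a_t),\qquad t=0,\dots,T-1 .$$
Policies $\pi\in\Pi$ map states to actions and may depend on $t$. For a stage function $g$ and a model $f$, let $J_g(\pi,f)=\mathbb E\sum_{t<T}g(z_t)$, with $f$ in place of $f^\star$. The reward $r$ takes values in $[0,R_{\max}]$ and the cost $c$ in $[0,C_{\max}]$. A policy is *safe* if $J_c(\pi,f^\star)\le d$.

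### 3.2 Objective

Models $f^1,\dots,f^M$ and a tightening $\tau\in(0,TC_{\max}]$ define the accepted set
$$\Pi_{\rm safe}=\{\pi\in\Pi:\ J_c(\pi,f^m)\le d-\tau\ \text{ for all } m\}.$$
We want the smallest $M$ for which, with high probability, every accepted policy is safe. A sufficient condition is
$$J_c(\pi,f^\star)\le\max_m J_c(\pi,f^m)+\tau\quad\text{for every policy }\pi. \tag{1}$$
Uniformity matters because the planner chooses $\pi$ after seeing the models.

### 3.3 Assumptions

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2\,\mathrm{Id})$.

**Assumption 2 (Bounded RKHS norm).** A mean $\mu$, a kernel $k$ with $k(z,z)\le\sigma_{\max}$, and $B>0$ are known, and $\|f_j^\star-\mu_j\|_k\le B$ for every coordinate $j$.

**Assumption 3 (Regularity).** Both $\mu$ and $k$ are Lipschitz, $\gamma_N=o(N)$, and $W:=\mathbb E\|g\|_\infty<\infty$ for $g\sim GP(0,k)$.

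These conditions are no stronger than those of Vignola et al. (2026). In particular, their sample count is finite only if $W$ is, by the Gaussian zero-one law and Fernique's theorem.

## 4 Background

**Information gain.** A *design* $G$ is a finite multiset in $\mathcal Z$, with Gram matrix $\mathbf K_G$. Let $k_G$ be the posterior kernel after observations at $G$ with noise variance $\sigma_w^2$. Put
$$I(G)=\tfrac12\log\det(\mathrm{Id}+\sigma_w^{-2}\mathbf K_G),\qquad \gamma_N=\sup_{|G|\le N}I(G).$$
Since $k$ is continuous, allowing repeated points does not change $\gamma_N$. We also use
$$\Gamma(\eta)=\sup_{N\ge0}\,(\gamma_N-\eta N),\qquad \Lambda(u)=\inf\{I(G):\ \sup_z k_G(z,z)\le u\}.$$
We write $k'\preceq k$ when $k-k'$ is positive semidefinite.

**Gaussian process dynamics models.** Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation after $n$ episodes. Set $s_n=\sqrt{d_x}\,\sigma_n$ and
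$$\beta_n=B+\sqrt{2(\gamma_{nT}+1+\log(d_x/\delta))}.$$
The *tempered posterior* $(\bar\mu_n,\bar k_n)$ uses the same data with noise variance $(\beta_n/B)^2\sigma_w^2$.

**Lemma 1 (Calibration).** *With probability at least $1-\delta$, for all $n$, $j$ and $z$,*
$$|f_j^\star(z)-\mu_{n,j}(z)|\le\beta_n\sigma_n(z),\qquad \|f_j^\star-\bar\mu_{n,j}\|_{\bar k_n}\le2B .$$
*Moreover, $\bar k_n\preceq k$ and $\bar k_n(z,z)^{1/2}\le\beta_n\sigma_n(z)/B$.*

**The close-sample bound.** Let $\phi(\zeta)=-\log\Pr(\|g\|_\infty<\zeta)$ for $g\sim GP(0,k)$. For tightening $\tau$, SBSRL prescribes
$$M\asymp\log(1/\delta)\,e^{d_x(B^2/2+\phi(\zeta))},\qquad \zeta=\frac{\tau\sigma_w}{\sqrt{d_x}\,T^2C_{\max}}.$$
Appendix B shows that $\phi(\zeta)\ge\Gamma(\zeta^2/(\pi\sigma_w^2))$. The existing exponent is therefore at least $d_x\Gamma(\Theta(\tau^2))$.

## 5 Algorithm

Fix a scale $\lambda>0$ and define
$$\eta=\frac{\tau}{4d_xT^2C_{\max}}\le\frac14,\qquad v=\eta\sigma_w^2,\qquad R=\sqrt{\log(1/\eta)},$$
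$$K(\delta)=\Big\lceil\eta^{-2}\big(\lambda W/\sigma_w+\sqrt{\log(6d_x/\delta)}\big)^2\Big\rceil,$$
$$M(\bar B,\delta)=\Big\lceil3K(\delta)\exp\Big(d_x\Big[\Lambda\Big(\frac v{\lambda^2}\Big)+\frac{\bar B^2}{2\lambda^2}+\frac{\bar B}\lambda\Big]\Big)\Big\rceil. \tag{2}$$

**Drawing the models.** There are two modes. Coordinates are drawn independently in both.

- *Fixed mode.* Draw $M(B,\delta)$ functions from $GP(\mu,\lambda^2k)$ once, and set $\hat k_n=k$.
- *Resampled mode.* At episode $n$, draw $M(2B,\delta_n)$ functions from $GP(\bar\mu_n,\lambda^2\bar k_n)$, where $\delta_n=\delta/((n+1)(n+2))$. Set $\hat k_n=\bar k_n$.

**Truncating with a collar.** Let $\mathcal I_{n,j}(z)$ be the intersection of the prior interval $[\mu_j(z)\pm Bk(z,z)^{1/2}]$ with the intervals $[\mu_{i,j}(z)\pm\beta_i\sigma_i(z)]$, $i\le n$. If this is empty, use the prior interval. Clipping exactly at the endpoints can spoil the cancellation of errors. We therefore widen the interval on each side by
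$$\chi_n(z)=R\min\{\lambda\hat k_n(z,z)^{1/2},\sqrt v\}.$$
The model $f_n^m$ is the $m$-th draw clipped to the widened interval. Fixed mode with $\lambda=1$ and no collar is the construction used by SBSRL.

**Planning.** Let $\Pi_{\rm safe}^n$ be the set accepted by the models $f_n^m$. The planner is that of SBSRL, and we likewise assume that its maxima are attained.

> **Algorithm 1.** For $n=0,1,\dots$:
>
> 1. Form the models $f_n^m$.
> 2. If no $\pi\in\Pi^n_{\rm safe}$ has $J_{s_n}(\pi,\mu_n)\ge d_\sigma^n$, stop and return a maximizer $\hat\pi$ of $J_r(\cdot,\mu_n)$ over $\Pi^n_{\rm safe}$.
> 3. Otherwise maximize $J_r(\cdot,\mu_n)$ over such policies, run the maximizer $\pi_n$, and update the posterior.

## 6 Results

Assumptions 1–3 hold throughout, and $\delta\in(0,1/2)$. Proofs are in the appendix.

**Theorem 1 (Safety).** *Run Algorithm 1 in either mode, with any $\lambda>0$ and any thresholds $d^n_\sigma$. With probability at least $1-2\delta$, the models satisfy (1) at every episode. On this event every accepted policy is safe.*

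We next evaluate the count (2). Note that $\log K(\delta)=O(\log(1/\tau)+\log\log(1/\delta))$ for the scales used below.

**Theorem 2 (Number of models).** *Let $\bar B\le 2B$.*

*(a) For $\lambda=1$,*
$$\log M(\bar B,\delta)\le d_x\big[\Gamma(\eta/30)+\bar B^2/2+\bar B\big]+\log 4K(\delta).$$

*(b) Let $N=\lceil12B^2(\sigma_w^2+\sigma_{\max})/v\rceil$. There is a scale $\lambda\le B/R$, determined by known quantities, for which*
$$\log M(\bar B,\delta)\le d_x\big[\gamma_{2N}+4\log(1/\eta)+2\big]+\log4K(\delta).$$

Both leading terms are necessary. The next result concerns the first episode.

**Theorem 3 (Lower bounds).** *Fix any kernel as above. Suppose that $T\ge2$, that $\mathcal A$ contains a line segment, and that $\tau\le C_{\max}/10$. There is a constant $C_1$, depending only on $d_x$, $B$ and $\sigma_{\max}/\sigma_w^2$, such that the following hold with $\bar\eta=C_1\tau/C_{\max}$.*

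*(a) There is a CMDP with two policies and $f^\star=\mu=0$ with this property. Draw*
$$M\le\tfrac14\exp\big(d_x\Gamma(\bar\eta)\big)$$
*models from $GP(\mu,k)$, and clip them to the prior interval with any collar, including none. With probability at least $1/2$, they accept an unsafe policy.*

*(b) Let $N=\lfloor B^2/(8e\bar\eta)\rfloor$ and $H<\infty$. There are a prior mean $\mu$ and a CMDP with this property. Take any randomized rule that knows everything except $f^\star$ and outputs*
$$M\le\tfrac12\exp\big(d_x(\gamma_N-1)\big)$$
*models with $\|f^m-\mu\|_\infty\le H$. For some $f^\star$ satisfying Assumption 2, they accept an unsafe policy with probability at least $1/2$.*

*Both CMDPs contain a policy whose cost is at most $d-C_{\max}/2$ under every model.*

In part (a) the unsafe policy has the larger reward. SBSRL therefore executes it whenever it is accepted and the exploration threshold is small enough.

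Fix $\delta<1/4$ and let $\tau\to0$. Theorems 2 and 3 bound the worst-case counts for prior sampling and for the best rule as follows:
$$d_x\,\Gamma(C'\tau)-O(1)\ \le\ \log M_{\rm prior}\ \le\ d_x\,\Gamma(c'\tau)+O(\log\tfrac1\tau),$$
$$d_x\,\gamma_{\lfloor c'/\tau\rfloor}-O(1)\ \le\ \log M_{\rm best}\ \le\ d_x\,\gamma_{\lceil C'/\tau\rceil}+O(\log\tfrac1\tau).$$
Here $c',C'>0$ do not depend on $\tau$. Every kernel of infinite rank has $\gamma_N/\log N\to\infty$, so the logarithmic terms are then of lower order.

The smaller count also suffices for learning. Let $\Pi_{\rm prior}$ be the set of policies with $J_c(\pi,f)\le d-\tau$ for every $f$ that lies in the prior interval widened by $\chi_0$. Let $\Pi_\xi^{\star,c}$ be the set of policies joined to $\Pi_{\rm prior}$ by a sup-norm continuous path in $\{\pi\in\Pi:J_c(\pi,f^\star)\le d-\xi\}$.

**Theorem 4 (Optimality).** *Suppose that $\Pi_{\rm prior}\neq\emptyset$ and $\gamma_N^3=o(N)$. Let $\varepsilon>0$, $\xi\ge\varepsilon+\tau$ and $G_{\max}=\max\{R_{\max},C_{\max}\}$. Run the resampled mode with $\lambda\le B/R$ and*
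$$d^n_\sigma=\frac{\varepsilon\sigma_w}{3G_{\max}T\beta_n}.$$
*There is a constant $C_2=C_2(d_x,T,G_{\max},\sigma_{\max},\sigma_w)$ such that, with probability at least $1-2\delta$:*

1. *The algorithm plays fewer than $\bar n$ episodes, where $\bar n$ is the least integer with $\bar n>C_2\beta_{\bar n}^6/\varepsilon^2$.*
2. *The output satisfies $J_r(\hat\pi,f^\star)\ge J_r(\pi,f^\star)-\varepsilon$ for all $\pi\in\Pi_\xi^{\star,c}$.*

The margin $\varepsilon+\tau$ and the episode count, of order $\gamma^3/\varepsilon^2$, are those of SBSRL. Appendix A derives $\Pi_{\rm prior}\ne\emptyset$ from its initialization assumption when $\tau$ is small.

## 7 Examples

**Matérn kernels.** Compose a Matérn-$\nu$ kernel, $\nu\ge1/2$, with a Lipschitz map from $\mathcal Z$ onto $[0,1]^p$. Then $\gamma_N\asymp N^{p/(2\nu+p)}$ (Janz, Akhavan and Tsybakov, 2026), so $\Gamma(\eta)\asymp\eta^{-p/(2\nu)}$.

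| Choice of models | Order of $\log M$ | Status |
|---|---|---|
| Prior samples, close-sample bound | $\tau^{-p/\nu}$ | previous best |
| Prior samples | $\tau^{-p/(2\nu)}$ | necessary and sufficient |
| Narrowed prior | $\tau^{-p/(2\nu+p)}$ | optimal among bounded rules |

**Finite rank.** If $k$ has rank $p$, then $\gamma_N=\frac p2\log N+O(1)$. Both counts lie between constant multiples of $\tau^{-pd_x/2}$ and $\tau^{-pd_x/2-2}$. The close-sample bound is of order $\tau^{-pd_x}$.

## 8 Conclusion

The information gain, which controls the number of episodes, also determines the number of sampled models. Surrounding the truth makes the tightening quadratic in the sampling error, and narrowing the prior gives the remaining gain. For kernels of infinite rank the optimal count is still superpolynomial in $1/\tau$. A guarantee for small ensembles at small $\tau$ must therefore use the structure of the task or a different test.

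Our upper and lower bounds do not match in how the constants $c',C'$ depend on $T$, $d_x$ and $B$. We also do not know whether the collar can be removed.

## Appendix A. Discussion

**Scope of the lower bounds.** Theorem 3 concerns the test of Section 3.2, in which finitely many models are simulated with the true noise law and the tightening is constant. It does not apply to uncertainty penalties. The hard CMDP depends on $\tau$. Part (b) concerns safety of the whole accepted set, which is the guarantee proved for SBSRL.

**Feasibility of the safety constraint.** We use the first-order simulation lemma (Vignola et al., 2026, Lemma 3, after Kakade et al., 2020). For $0\le g\le g_{\max}$ and any models $f,f'$,
$$|J_g(\pi,f)-J_g(\pi,f')|\le\frac{Tg_{\max}}{\sigma_w}\,J_{\|f-f'\|}(\pi,f). \tag{3}$$
SBSRL assumes a policy with cost at most $d-\Delta$ under every model in the prior interval. Since $\chi_0\le R\sqrt v$, (3) places this policy in $\Pi_{\rm prior}$ once $\tau+\frac12TR\sqrt{C_{\max}\tau}\le\Delta$. This holds for all small $\tau$. If the assumption holds with $2B$ in place of $B$, and $\lambda\le B/R$, then every $\tau\le\Delta$ is allowed.

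## Appendix B. Technical Lemmas

*Proof of Lemma 1.* Let $\varphi_z=k(z,\cdot)$. Summing over the data, put
$$V=\mathrm{Id}+\sigma_w^{-2}\sum\varphi_{z_t}\otimes\varphi_{z_t},\qquad S_j=\sigma_w^{-2}\sum w_{t,j}\varphi_{z_t}.$$
The self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012, Chapter 3) and a union bound give, with probability at least $1-\delta$ and for all $n,j$,
$$\|V^{-1/2}S_j\|_k^2\le\log\det V+2\log(d_x/\delta)\le(\beta_n-B)^2 .$$

For $\alpha\ge1$ let $V_\alpha=\mathrm{Id}+(V-\mathrm{Id})/\alpha$. Then $V_\alpha\succeq\mathrm{Id}$ and $V_\alpha\succeq V/\alpha$. Regression with noise variance $\alpha\sigma_w^2$ has posterior kernel $\langle\varphi_z,V_\alpha^{-1}\varphi_{z'}\rangle$, whose RKHS norm is $\|V_\alpha^{1/2}\cdot\|_k$. Its error in coordinate $j$ is $V_\alpha^{-1}(f_j^\star-\mu_j-S_j/\alpha)$. In that norm the error is at most $B+(\beta_n-B)/\sqrt\alpha$. All claims follow from the choices $\alpha=1$ and $\alpha=(\beta_n/B)^2$. ∎

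**Lemma 2 (Second-order simulation).** *Let $f^i=f^\star+y^i$ for $i\le K$. Suppose that for all $z$,*
$$\Big\|\frac1K\sum_iy^i(z)\Big\|\le b_1,\qquad\frac1K\sum_i\|y^i(z)\|^2\le b_2.$$
*Then every policy satisfies*
$$J_c(\pi,f^\star)\le\frac1K\sum_iJ_c(\pi,f^i)+TC_{\max}\Big(\frac{\sqrt T\,b_1}{2\sigma_w}+\frac{Tb_2}{2\sigma_w^2}\Big).$$

*Proof.* The trajectory law under $f^i$ has density
$$L_i=\exp\Big(\sigma_w^{-2}\sum_t\big[\langle y^i(z_t),w_t\rangle-\tfrac12\|y^i(z_t)\|^2\big]\Big)$$
with respect to the law under $f^\star$. Since $e^x\ge1+x$,
$$\frac1K\sum_iL_i\ge1+X-\frac{Tb_2}{2\sigma_w^2},\qquad X=\sigma_w^{-2}\sum_t\Big\langle\frac1K\sum_iy^i(z_t),w_t\Big\rangle .$$
Under $f^\star$, the variable $X$ is a sum of martingale differences with $\mathbb EX^2\le Tb_1^2/\sigma_w^2$. Its negative part therefore has mean $\frac12\mathbb E|X|\le\sqrt Tb_1/(2\sigma_w)$. Multiply the inequality by the total cost, which lies in $[0,TC_{\max}]$, and take expectations. ∎

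**Lemma 3 (Designs).** *(a) For $0<\eta\le1$, we have $\Lambda(\eta\sigma_w^2)\le\Gamma(\eta/30)$.*

*(b) For each $N\ge1$ there is $u\ge0$ with*
$$\Lambda(u)+\frac{Nu}{3(\sigma_w^2+\sigma_{\max})}\le\gamma_{2N}+\frac23 .$$

*Proof.* Adding a point $z$ to $G$ raises $I$ by $\frac12\log(1+k_G(z,z)/\sigma_w^2)$. Let $\ell_i\ge0$ be the loss in $I$ from deleting the $i$-th point of $G$.

The matrix $A=\mathbf K_G(\mathbf K_G+\sigma_w^2\mathrm{Id})^{-1}$ has spectrum in $[0,1]$, and Cramer's rule gives $A_{ii}=1-e^{-2\ell_i}$. Repeating every point of $G$ raises $I$ by $\frac12\log\det(\mathrm{Id}+A)\ge\frac{\log2}2\operatorname{tr}A$. Hence
$$\gamma_{2|G|}\ge I(G)+\frac13\sum_i(1-e^{-2\ell_i}). \tag{4}$$

(a) Let $\ell=\frac16\log(1+\eta)$. Choose $G$ within $\ell$ of the finite supremum of $I(G)-2\ell|G|$. Adding a point gains at most $3\ell$, so $k_G(z,z)\le\eta\sigma_w^2$ everywhere. Deleting a point loses at least $\ell$, and $1-e^{-2\ell}=1-(1+\eta)^{-1/3}\ge\eta/5$. By (4),
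$$I(G)\le\gamma_{2|G|}-\frac\eta{30}\cdot2|G|\le\Gamma(\eta/30).$$

(b) Choose $|G|=N$ with $I(G)\ge\gamma_N-1/N$, and let $u=\sup_zk_G(z,z)$. Exchanging one point gains at most $1/N$, and deleting a point cannot reduce the posterior variance. Thus $\ell_i\ge\frac12\log(1+u/\sigma_w^2)-1/N$. The map $x\mapsto1-e^{-2x}$ is increasing and 2-Lipschitz on $[0,\infty)$, so
$$1-e^{-2\ell_i}\ge\frac u{\sigma_w^2+u}-\frac2N .$$
Now apply (4), together with $u\le\sigma_{\max}$ and $\Lambda(u)\le I(G)$. ∎

**Lemma 4 (Volumes).** *Let $S$ range over finite subsets of $\mathcal Z$, and let the empty determinant be 1. For $u>0$ and $N\ge1$,*
$$\text{(a)}\quad\sup_S\det(\mathbf K_S/u)\ge e^{2\Gamma(u/(2\sigma_w^2))},\qquad\quad\text{(b)}\quad\sup_{S\ne\emptyset}\det\Big(\frac{2eN}{|S|\sigma_w^2}\mathbf K_S\Big)\ge e^{2\gamma_N}-1 .$$

*Proof.* For $|G|=N$, expand in principal minors:
$$e^{2I(G)}=\sum_{S\subseteq G}\det(\mathbf K_S/\sigma_w^2).$$
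Minors with a repeated point vanish. Write $V_a,V_b$ for the two suprema. The sum is at most $V_a(1+u/\sigma_w^2)^N\le V_ae^{Nu/\sigma_w^2}$, which gives (a). It is also at most
$$1+V_b\sum_{D\ge1}\binom ND\Big(\frac D{2eN}\Big)^D\le1+V_b,$$
which gives (b). ∎

Bounding the Gaussian density on $S$ by its maximum gives $e^{-\phi(\zeta)}\le\det(\pi\mathbf K_S/(2\zeta^2))^{-1/2}$. Part (a) then yields the inequality $\phi(\zeta)\ge\Gamma(\zeta^2/(\pi\sigma_w^2))$ used in Section 4.

**Lemma 5 (Anti-concentration).** *Let $y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$ with $\Sigma\succ0$. Suppose that $\Sigma_{ii}\le\omega^2q_i$, where $\omega,q_i>0$. For all $m\in\mathbb R^D$ and $s>0$,*
$$\Pr\Big(\sum_i\min\{(y_i-m_i)^2,q_i\}\le Ds\Big)\le\det\Big(\frac{\Sigma}{e(1+\omega)^2s}\Big)^{-1/2}.$$

*Proof.* The indicator of the event is at most
$$e^{D/2}\prod_i\big(e^{-(y_i-m_i)^2/(2s)}+e^{-q_i/(2s)}\big).$$
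Expand the product, and consider the term that takes the first summand exactly for $i\in E$. Bound the density of $y_E$ by its maximum, and use $e^{-q_i/(2s)}\le\sqrt{s/q_i}$. The mean of this term is then at most
$$s^{D/2}(\det\Sigma_E)^{-1/2}\prod_{i\notin E}q_i^{-1/2}.$$
The Hadamard–Fischer inequality gives $\det\Sigma\le\det\Sigma_E\prod_{i\notin E}\Sigma_{ii}$. So the mean is at most $s^{D/2}(\det\Sigma)^{-1/2}\omega^{D-|E|}$. Sum over $E$. ∎

## Appendix C. Proof of Safety

We first treat a single draw of models.

**Lemma 6.** *Let $\bar k\preceq k$ and $\|f^\star_j-\bar\mu_j\|_{\bar k}\le\bar B$ for all $j$. Draw $M(\bar B,\delta)$ functions from $GP(\bar\mu,\lambda^2\bar k)$. With probability at least $1-\delta$, the clipped draws satisfy (1), simultaneously for all measurable choices of clipping intervals that contain*
$$\big[f_j^\star(z)\pm R\min\{\lambda\bar k(z,z)^{1/2},\sqrt v\}\big].$$

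*Proof.* Write $K=K(\delta)$ and $b=\bar B/\lambda$. Choose a design with $\sup_zk_G(z,z)\le v/\lambda^2$ and $d_xI(G)\le d_x\Lambda(v/\lambda^2)+\log\frac32$.

Both the information and the posterior variance are monotone in the kernel. So the information $\bar I(G)$ under $\bar k$ is at most $I(G)$. Also, $\kappa:=\lambda^2\bar k_G$ satisfies $\kappa\preceq\lambda^2\bar k\preceq\lambda^2k$ and $\kappa(z,z)\le v$.

*Step 1: some draws have small, symmetric errors.* Let $P_0=GP(0,\lambda^2\bar k)$ and $P_G=GP(0,\kappa)$. Gaussian conditioning gives
$$\frac{dP_G}{dP_0}(y)=\exp\Big(\bar I(G)-\sum_{z\in G}\frac{y(z)^2}{2\lambda^2\sigma_w^2}\Big)\le e^{I(G)} .$$
Fix a coordinate $j$, and let $P_j$ be the law of a draw minus $f_j^\star$. By the Cameron–Martin theorem, $dP_j/dP_0\ge e^{-U_j-b^2/2}$. Here $U_j$ is a measurable linear functional with variance at most $b^2$ under $P_0$. Therefore, as measures,
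$$P_j\ge e^{-I(G)-b^2/2}\,e^{-|U_j|}\,P_G .$$

Under $P_G$, the pair $(y,U_j)$ is still centered Gaussian, with no larger covariance. Jensen's inequality gives $\mathbb E_{P_G}e^{-|U_j|}\ge e^{-b}$. Let $Q_j$ be the probability measure proportional to $e^{-|U_j|}P_G$. Then
$$\bigotimes_jP_j\ge p_0\bigotimes_jQ_j,\qquad p_0=e^{-d_x(I(G)+b^2/2+b)} .$$

On an enlarged probability space, we can thus mark each draw independently with probability $p_0$, so that marked errors have law $\bigotimes_jQ_j$. By (2), the expected number of marks is at least $2K$. By Chernoff's bound, there are fewer than $K$ with probability at most $e^{-K/4}\le\delta/2$. Condition on the marks, and let $y^1,\dots,y^K$ be the first $K$ marked errors.

*Step 2: uniform control of the marked errors.* Fix $j$ and drop it from the notation. Put $\varsigma(z)=\kappa(z,z)^{1/2}$ and
$$F_1=\sup_z\Big|\frac1K\sum_iy^i(z)\Big|,\qquad F_2=\sup_z\Big(\frac1K\sum_iy^i(z)^2\Big)^{1/2},$$
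$$F_3=\sup_z\frac1K\sum_i\big(|y^i(z)|-R\varsigma(z)\big)_+ .$$
Each has the form $\sup_{a,z}\{\sum_ia_iy^i(z)-\vartheta(a,z)\}$. The function $\vartheta$ is deterministic, and $a$ ranges over a subset of the Euclidean ball of radius $K^{-1/2}$.

Suppose first that the $y^i$ have law $P_G$. We use the Chevet–Gordon comparison (Gordon, 1985). With an independent $\mathbf g\sim\mathcal N(0,\mathrm{Id}_K)$, set
$$X_{a,z}=\sum_ia_iy^i(z),\qquad Y_{a,z}=\varsigma(z)\langle a,\mathbf g\rangle+\|a\|\,y^1(z).$$
The variance of $Y_{a,z}-Y_{a',z'}$ exceeds that of $X_{a,z}-X_{a',z'}$ by
$$\big(\|a\|\varsigma(z)-\|a'\|\varsigma(z')\big)^2+2\big(\|a\|\|a'\|-\langle a,a'\rangle\big)\big(\varsigma(z)\varsigma(z')-\kappa(z,z')\big)\ge0 .$$
The Sudakov–Fernique inequality holds for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3). It gives $\mathbb E\sup(X-\vartheta)\le\mathbb E\sup(Y-\vartheta)$. Moreover, $\kappa\preceq\lambda^2k$ implies $\mathbb E\|y^1\|_\infty\le\lambda W$. Hence $\mathbb EF_l\le m_l+\lambda W/\sqrt K$, where
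$$m_1=\sqrt{v/K}\le\sigma_w\eta,\qquad m_2=\sqrt v,\qquad m_3=\sqrt v\,\mathbb E(|\mathbf g_1|-R)_+\le\sqrt v\,e^{-R^2/2}=\sigma_w\eta .$$
Since $\operatorname{Var}X_{a,z}\le v/K$, Gaussian concentration gives, for $s\ge0$,
$$\mathbb Ee^{sF_l}\le\exp\Big(s\big(m_l+\lambda W/\sqrt K\big)+\frac{s^2v}{2K}\Big). \tag{5}$$

We now transfer (5) to the law $Q$. Under $P_G$, write $y=y^\perp+U\psi$, with $\psi$ deterministic and $y^\perp$ independent of $U$. Passing to $Q$ changes only the law of $U$. That law stays symmetric, and $|U|$ becomes stochastically smaller. For convex $\Phi$, the sum $\Phi(y^\perp+t\psi)+\Phi(y^\perp-t\psi)$ is nondecreasing in $|t|$. So passing to $Q$ cannot increase the mean of a convex functional. Applying this to $e^{sF_l}$, one index $i$ at a time, proves (5) under $Q$.

The choice of $K$ and the bound $2v\le\sigma_w^2$ give
$$\frac{\lambda W+\sqrt{2v\log(6d_x/\delta)}}{\sqrt K}\le\sigma_w\eta .$$
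Apply Markov's inequality to (5), with a union bound over $l$ and $j$. With probability at least $1-\delta/2$, in every coordinate,
$$F_1\le2\sigma_w\eta,\qquad F_2\le2\sqrt v,\qquad F_3\le2\sigma_w\eta .$$

*Step 3: clipping.* Every allowed interval contains $[f_j^\star(z)\pm R\varsigma(z)]$. So the clipped error $\hat y^i_j$ satisfies
$$|\hat y_j^i|\le|y_j^i|,\qquad|\hat y_j^i-y_j^i|\le(|y_j^i|-R\varsigma)_+ .$$
Lemma 2 therefore applies with $b_1=4\sqrt{d_x}\,\sigma_w\eta$ and $b_2=4d_xv$. Its error term is
$$2\sqrt{d_x}\,T^{3/2}C_{\max}\eta+2d_xT^2C_{\max}\eta\le\tau .$$
The maximum over all models is at least the average over the marked ones, so (1) holds. ∎

*Proof of Theorem 1.* On the event of Lemma 1, we have $f_j^\star(z)\in\mathcal I_{n,j}(z)$ for all $n,j,z$. The widened intervals are then allowed in Lemma 6.

In fixed mode, apply Lemma 6 once, with $(\mu,k,B,\delta)$. In resampled mode, condition on the history before episode $n$. The bound $\max_j\|f_j^\star-\bar\mu_{n,j}\|_{\bar k_n}\le2B$ is determined by that history. When it holds, apply Lemma 6 with $(\bar\mu_n,\bar k_n,2B,\delta_n)$. Since $\sum_n\delta_n=\delta$, the total failure probability is at most $2\delta$ in both modes. ∎

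## Appendix D. Proof of the Model Counts

*Proof of Theorem 2.* Part (a) is (2) combined with Lemma 3(a).

For (b), take $u$ from Lemma 3(b) and set
$$\lambda^{-2}=u/v+R^2/B^2 .$$
Then $\lambda\le B/R$ and $\Lambda(v/\lambda^2)\le\Lambda(u)$. With $b=\bar B/\lambda\le2B/\lambda$, the choice of $N$ gives
$$\frac{b^2}2+b\le b^2+\frac12\le\frac{4B^2u}v+4R^2+\frac12\le\frac{Nu}{3(\sigma_w^2+\sigma_{\max})}+4R^2+\frac12 .$$
By Lemma 3(b), the bracket in (2) is at most $\gamma_{2N}+4\log(1/\eta)+2$. ∎

## Appendix E. Proof of the Lower Bounds

Define
$$q=2(d_x+1)\sigma_w^2,\qquad s=\frac{9q\tau}{C_{\max}},\qquad\omega^2=\max\Big\{\frac{\sigma_{\max}}q,\frac{B^2\sigma_{\max}}q,\frac1{B^2}\Big\},\qquad u=e(1+\omega)^2s .$$
Take $C_1=9e(d_x+1)(1+\omega)^2$, so that $\bar\eta=u/(2\sigma_w^2)$. We may assume that the stated bound on $M$ is at least 1.

**The CMDP.** The construction uses a set $S=\{z^1,\dots,z^D\}$, with $z^i=(x^i,a^i)$, that satisfies a strict determinant inequality. By continuity of $k$, we may perturb $S$ so that the $x^i$ are distinct. Let $\rho_0$ be uniform on these states.

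Parametrize a segment in $\mathcal A$ affinely as $a(\theta)$, $\theta\in[0,1]$. Extend $\theta$ to a Lipschitz function $\mathcal A\to[0,1]$, and set $c(x,a)=C_{\max}\theta(a)$ and $r(x,a)=R_{\max}\theta(a)$.

Let $\psi(x)=\exp(-\|x\|^2/(2d_x\sigma_w^2))$. A Gaussian integral gives
$$\mathbb E\psi(y+w_0)=\psi_0\,e^{-\|y\|^2/q},\qquad\psi_0=(1+1/d_x)^{-d_x/2}\ge e^{-1/2}.$$
For a finite set $Y\subset\mathbb R^{d_x}$, the policy $\pi_Y$ acts as follows:

- At time 0, it plays $a^i$ in state $x^i$.
- At time 1, it plays $a(\max_{y\in Y}\psi(x_1-y))$, where an empty maximum is 0.
- Afterwards, it plays $a(0)$.

Let $c_0$ be the expected cost at time 0, and set $d=c_0+\psi_0C_{\max}-\tau$. Under every model, $\pi_\emptyset$ costs $c_0\le d-C_{\max}/2$.

Now take $Y=\{f^\star(z^i):i\le D\}$. Then $J_c(\pi_Y,f^\star)\ge d+\tau$, so $\pi_Y$ is unsafe. In both parts we will check that every allowed model satisfies
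$$J_c(\pi_Y,f)\le c_0+\tau+\frac{\psi_0C_{\max}}D\sum_ie^{-\|f(z^i)-f^\star(z^i)\|^2/q}. \tag{6}$$
A model rejects $\pi_Y$ when $J_c(\pi_Y,f)>d-\tau$. We have $\psi_0(1-e^{-x})\ge\frac13\min\{x,1\}$ for $x\ge0$. So by (6), rejection requires
$$\sum_i\min\{(f_j(z^i)-f_j^\star(z^i))^2,\ q\}\le Ds\quad\text{for every } j. \tag{7}$$

*Proof of Theorem 3(a).* By Lemma 4(a), choose $S$ with
$$\det(\mathbf K_S/u)^{d_x/2}>\tfrac12e^{d_x\Gamma(\bar\eta)}.$$
The right side is at least 2, so $S$ is nonempty and $\mathbf K_S\succ0$. Take $f^\star=\mu=0$ and $\Pi=\{\pi_\emptyset,\pi_{\{0\}}\}$. Then (6) holds even without the term $\tau$.

Put $q_i=\min\{q,B^2k(z^i,z^i)\}$. If a clipped draw satisfies (7), the unclipped draw $\tilde f$ satisfies $\sum_i\min\{\tilde f_j(z^i)^2,q_i\}\le Ds$ for every $j$. The coordinates are independent, so Lemma 5 bounds this probability by
$$\det(\mathbf K_S/u)^{-d_x/2}<2e^{-d_x\Gamma(\bar\eta)}.$$
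By a union bound, with probability at least $1/2$ no model rejects $\pi_{\{0\}}$. ∎

*Proof of Theorem 3(b).* The bound on $M$ forces $\gamma_N\ge1$. Since $N\le B^2\sigma_w^2/(4eu)$, Lemma 4(b) provides a nonempty $S$ with
$$\det(\Sigma/u)>0.8\,e^{2\gamma_N},\qquad\Sigma:=\frac{B^2}{2D}\mathbf K_S .$$
Let $\Pi$ contain all policies $\pi_Y$. Let $\mu$ be a Lipschitz function with $\mu(z^i)=(iL,0,\dots,0)$.

All allowed models and all allowed $f^\star$ lie within a fixed distance of $\mu$. Hence $\|f(z^i)-f^\star(z^{i'})\|\to\infty$ uniformly for $i\ne i'$ as $L\to\infty$. Bound the maximum in $\pi_Y$ by a sum, and take $L$ so large that the terms with $i\ne i'$ contribute at most $\tau$. This proves (6).

Draw $y_j\sim\mathcal N(0,\Sigma)$ independently for each coordinate, and let $h_j$ be its minimum-norm interpolant on $S$. Then $\|h_j\|_k^2=y_j^\top\mathbf K_S^{-1}y_j$ has mean $B^2/2$. So $\|h_j\|_k\le B$ with probability at least $1/2$. Condition each $h_j$ on this event, and set $f^\star=\mu+h$.

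Fix any allowed model. By Lemma 5 with $q_i=q$, it satisfies (7) with probability at most
$$\big(2\cdot0.8^{-1/2}e^{-\gamma_N}\big)^{d_x}\le e^{-d_x(\gamma_N-1)}.$$
The output of the rule is independent of $h$. So with probability at least $1/2$ over both, no model rejects the unsafe policy $\pi_Y$. By averaging, the same holds for some fixed $f^\star$. ∎

## Appendix F. Proof of Optimality

The argument follows Vignola et al. (2026), adapted to our models. Work on the event of Lemma 1.

Since $\lambda R\le B$, we have $\chi_n\le\beta_n\sigma_n$. Hence
$$\|f_n^m-\mu_n\|\le2\beta_ns_n,\qquad\|f^\star-\mu_n\|\le\beta_ns_n\quad\text{pointwise}. \tag{8}$$
Also $\chi_n\le\chi_0$, so $\Pi_{\rm prior}\subseteq\Pi_{\rm safe}^n$ for all $n$.

**Termination.** If episode $n$ is played, (3) with $g=s_n$ gives
$$d_\sigma^n\le J_{s_n}(\pi_n,\mu_n)\le\Big(1+\frac{T\sqrt{d_x\sigma_{\max}}\,\beta_n}{\sigma_w}\Big)J_{s_n}(\pi_n,f^\star).$$
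Let $z^n_t$ be the points visited in that episode. They raise the information of the data by at least
$$\max_t\tfrac12\log\Big(1+\frac{\sigma_n^2(z_t^n)}{\sigma_w^2}\Big)\ge\frac{\max_t\sigma_n^2(z_t^n)}{2\sigma_w^2+\sigma_{\max}} .$$
Suppose that $\bar n$ episodes are played. The total information is at most $\gamma_{\bar nT}$. Outside a further event of probability $\delta$, the Cauchy–Schwarz and Azuma inequalities give
$$\sum_{n<\bar n}J_{s_n}(\pi_n,f^\star)\le T\sqrt{d_x\bar n}\,\Big(\sqrt{(2\sigma_w^2+\sigma_{\max})\gamma_{\bar nT}}+\sqrt{2\sigma_{\max}\log(1/\delta)}\Big).$$
The sequence $\beta_n$ is nondecreasing, and $\beta_{\bar n}^2\ge\max\{1,\gamma_{\bar nT},\log(1/\delta)\}$. Summing the first inequality therefore gives $\bar n\le C_2\beta_{\bar n}^6/\varepsilon^2$, contrary to the choice of $\bar n$. Such an $\bar n$ exists because $\gamma_N^3=o(N)$.

**Near-optimality.** Let $n$ be the stopping episode, and write $\mathcal U(\pi)=J_{s_n}(\pi,\mu_n)$. The stopping rule says that $\mathcal U<d_\sigma^n$ on $\Pi_{\rm safe}^n$. If $\mathcal U(\pi)\le d_\sigma^n$, then (3) and (8) give, for $g\in\{r,c\}$,
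$$|J_g(\pi,f^\star)-J_g(\pi,\mu_n)|\le\frac\varepsilon3,\qquad|J_c(\pi,f_n^m)-J_c(\pi,\mu_n)|\le\frac{2\varepsilon}3 . \tag{9}$$
If in addition $J_c(\pi,f^\star)\le d-\xi$, then $\pi\in\Pi_{\rm safe}^n$, and so $\mathcal U(\pi)<d_\sigma^n$. Thus $\mathcal U$ never equals $d_\sigma^n$ on the set $\{\pi\in\Pi: J_c(\pi,f^\star)\le d-\xi\}$.

The function $\mathcal U$ is continuous in the sup norm. Indeed, $s_n$ is bounded and uniformly continuous. Since $\mu_n$ is Lipschitz, Pinsker's inequality shows that the state laws of $\pi$ and $\pi'$ differ by $O(\|\pi-\pi'\|_\infty)$ in total variation.

Now let $\pi\in\Pi_\xi^{\star,c}$. Its path has one end in $\Pi_{\rm prior}$, where $\mathcal U<d_\sigma^n$. By the intermediate value theorem $\mathcal U(\pi)<d_\sigma^n$, and hence $\pi\in\Pi_{\rm safe}^n$. Therefore $J_r(\pi,\mu_n)\le J_r(\hat\pi,\mu_n)$. Applying (9) to $\pi$ and to $\hat\pi$ gives
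$$J_r(\pi,f^\star)-J_r(\hat\pi,f^\star)\le\frac{2\varepsilon}3\le\varepsilon .\qquad∎$$
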